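\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{definition}{Definition}
\newtheorem{setting}{Setting}
\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Exact Condensation under the Implicit Regularization of Dropout}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Zhang and Xu proved that the implicit regularization of dropout aligns the neurons of a two-layer ReLU network with one-dimensional input and an added linear term. They left general activation functions, such as tanh, open. In this work, we prove exact condensation for the common smooth activations in every input dimension, with or without the linear term. At every stationary point of the expected dropout loss, the number of distinct neuron outputs is bounded in terms of the sample size alone. For GELU, softplus, erf and arctan, this holds for all data and for the last hidden layer of a network of any depth. For tanh, it holds under an explicit arithmetic condition that almost all inputs satisfy, and gradient flow then condenses from every initialization. Without that condition, the tanh analogue of the theorem of Zhang and Xu fails on ten points in the plane. We also extend the ReLU theorem to every dimension and determine the worst-case order of the number of clusters.
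\end{abstract}

\section{Introduction}

Dropout \cite{srivastava} randomly removes neurons during the training of a neural network (NN). When it acts on the last hidden layer and the loss is the squared error, its average effect is an extra term $R_1(\theta)$ that penalizes the output of each neuron. Zhang and Xu \cite{zx} observed that this term causes \emph{condensation}: the neurons gather into groups, so that a wide network behaves like a narrower one.

Their Theorem 1 explains the observation for two-layer ReLU NNs with one-dimensional input and an added linear term. Its proof moves the kinks of the network between consecutive data points, which has no counterpart for a smooth activation. They expected the effect to persist for general activations such as tanh, and they believed the linear term to be unnecessary. We address both questions.

Firstly, we prove condensation for smooth activations. On $n$ samples, every stationary point of the expected dropout loss has at most $K_n=2^{O(n^2)}$ distinct neuron outputs, whatever the width, the dimension, the labels and the dropout rate (Theorem~\ref{thm:main}). For GELU, softplus, erf and arctan, the inputs are arbitrary. For tanh, they must avoid an explicit null set, and sigmoid and SiLU each need one further assumption. The theorem also covers the interpolation problem studied in \cite{zx}. For tanh, we show that gradient flow condenses from every initialization, even if the weights diverge (Theorem~\ref{thm:flow}).

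Secondly, we study the limits of condensation. For ReLU NNs in fixed dimension $d$, the largest possible number of clusters has order $n^d$ (Theorems~\ref{thm:relu} and~\ref{thm:lower}). For tanh, the assumption on the inputs cannot be dropped from the interpolation result: one planar data set has local minimizers of every width in which all neurons differ (Theorem~\ref{thm:counter}).

\section{Related Works}

The regularizer induced by dropout is studied for linear models in \cite{wager,mianjy} and for two-layer NNs in \cite{arora}. In particular, \cite{mianjy} shows that it equalizes the contributions of the hidden units of a linear network. The training dynamics are described by stochastic modified equations in \cite{sme} and by mean-field limits in \cite{chizat}. The closest result to ours is Theorem 1 of \cite{zx}, whose perturbation method comes from \cite{blanc}. Our proof for ReLU follows the same method.

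Condensation from small initialization is analyzed in \cite{maennel,luo,zhou}; see \cite{overview} for a survey. For ReLU NNs with a norm penalty, finitely many directions are obtained at global minimizers \cite{dedios,delgrande} and for noisy SGD in the mean-field limit \cite{shevchenko,liang}. The bound in \cite{liang} is $2\mathcal P-1$, where $\mathcal P$ counts the linear dichotomies of the inputs. The work \cite{cxu} proves conditional angular contraction under weight decay for one-dimensional input. These results use the finiteness of the set of activation patterns, as does our ReLU count. To our knowledge, no width-independent count has been published for dropout with a smooth activation.

In place of activation patterns, we use the differential forms from Ax's proof of the functional Schanuel conjecture \cite{ax,rosenlicht}. Lemma~\ref{lem:ax} below is his argument, and Lemma~\ref{lem:gauss} is in the spirit of its extension to connections \cite{bcfn}. Combining Ax's theorem with irrational linear spaces is an idea found in Zilber's work \cite{zilber}. The final count uses Khovanskii's theory \cite{khovanskii,gv}, which was applied to sigmoidal NNs in \cite{km}. Our lower bound adapts the product construction of \cite{auer}.

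\section{Preliminary}

\subsection{Neural Networks}

We consider
\[
f_\theta(x)=\sum_{j=1}^m a_j\sigma(w_j\cdot x+b_j)+\ell(x),\qquad x\in\R^d,
\]
where $\ell$ is absent, a trainable constant, or a trainable affine function. All three choices are allowed unless we say otherwise.

The data set is $S=\{(x_i,y_i)\}_{i=1}^n\subset\R^d\times\R$ with $n\ge2$. Let $X$ be the matrix with rows $(x_i,1)$, and let $V\subset\R^n$ be its column space. The input weight of neuron $j$ is $v_j=(w_j,b_j)$, and its \emph{output vector} is
\[
o_j=a_j\sigma(Xv_j)\in\R^n .
\]
Scalar functions act on vectors entrywise, $\odot$ is the entrywise product, and $\one=(1,\dots,1)$.

\subsection{Loss Function and Dropout}

With $f=(f_\theta(x_i))_{i=1}^n$, the empirical risk is $R_S(\theta)=\norm{f-y}^2/(2n)$. Dropout keeps each hidden neuron independently with probability $p\in(0,1)$ and divides the retained outputs by $p$. Let $R_S^{\rm drop}(\theta,\eta)$ be the risk under the mask $\eta$. Expanding the square gives \cite[Lemma 1]{zx}
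\[
\mathbb E_\eta R_S^{\rm drop}(\theta,\eta)=R_S(\theta)+R_1(\theta),\qquad
R_1(\theta)=\frac{\lambda}{2n}\sum_{j=1}^m\norm{o_j}^2,\qquad \lambda=\frac{1-p}{p}.
\]

\section{Reduction to a Single Neuron}

In this section, we collect the definitions and settings, and show that all neurons solve one common fitting problem.

\begin{definition}[\textbf{cluster number and minimal interpolator}]
The cluster number $N(\theta)$ is the number of distinct vectors among $o_1,\dots,o_m$. A minimal interpolator is a local minimizer of $R_1$ on $\{R_S=0\}$.
\end{definition}

Theorem 1 of \cite{zx} is a statement about minimal interpolators: it gives conditions under which an arbitrarily small perturbation lowers $R_1$ and keeps $R_S=0$.

\begin{definition}[\textbf{nonresonant inputs}]
The inputs are nonresonant if $n>d$ and, for any linearly independent $k^1,\dots,k^d\in\mathbb Z^n$ orthogonal to $\one$, the $d$ vectors $\sum_i k^l_ix_i$ are linearly independent.
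\end{definition}

Each choice of the $k^l$ excludes the zero set of a nonzero polynomial with integer coefficients. Hence almost all inputs are nonresonant. For $d=1$, the condition says that $x_2-x_1,\dots,x_n-x_1$ are linearly independent over $\mathbb Q$. Taking differences of coordinate vectors for the $k^l$ shows that, for nonresonant inputs, any $d+1$ rows of $X$ are linearly independent.

Let $\Phi$ be the standard normal distribution function and let $\psi(s)=1/(1+e^{-s})$.

\begin{setting}[\textbf{arbitrary inputs}]\label{set:all}
The activation is GELU $s\Phi(s)$, softplus $\log(1+e^s)$, $\operatorname{erf}$ or $\arctan$.
\end{setting}

\begin{setting}[\textbf{nonresonant inputs}]\label{set:gen}
The inputs are nonresonant. The activation is $\tanh$, or the sigmoid $\psi$ with $\ell$ present, or SiLU $s\psi(s)$ with $n\ge3d+3$.
\end{setting}

For $u\in\R^n$, we introduce two functions of a single neuron:
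\[
h_u(a,v)=\tfrac12\norm{a\sigma(Xv)-u}^2,\qquad g_u(v)=\ip{u}{\sigma(Xv)}.
\]

\begin{lemma}[\textbf{the common target of the neurons}]\label{lem:target}
Let $\sigma$ be smooth.

(i) Suppose that $\theta$ is stationary for $R_S+R_1$, or is a minimal interpolator at which $\partial f/\partial\theta$ has rank $n$. Then there is $u\in\R^n$ such that every $(a_j,v_j)$ is critical for $h_u$. If $\ell$ is present, then $u\perp\one$.

(ii) If $\partial f/\partial\theta$ has rank less than $n$, there is $u\neq0$ such that $v_j$ is critical for $g_u$ whenever $a_j\ne0$.
\end{lemma}

\section{Dropout Enforces Condensation}

\subsection{The Effect of $R_1(\theta)$ on Smooth Networks}

Lemma~\ref{lem:target} does not by itself give condensation. The possible output vectors of one neuron form a cone in $\R^n$. If this cone were circular with axis $u$, a whole circle of output vectors would be critical for $h_u$, and the neurons could spread along it. Moreover, $u$ is selected by the network, so it cannot be assumed generic. The main theorem excludes such families for every $u$ that can occur.

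\begin{theorem}[\textbf{exact condensation for smooth activations}]\label{thm:main}
There is an explicit $K_n=2^{O(n^2)}$, depending only on $n$, with the following property. Under Setting~\ref{set:all} or Setting~\ref{set:gen}, for every width $m$ and every $p\in(0,1)$:

(i) for every $y$, every stationary point of $R_S+R_1$ has $N(\theta)\le K_n$;

(ii) for almost every $y$, every minimal interpolator has $N(\theta)\le K_n$;

(iii) for $\sigma=\tanh$, statement (ii) holds for every $y$.

\noindent Under Setting~\ref{set:all}, (i) and (ii) also hold for the last hidden layer of a fully-connected NN of any depth, with dropout on that layer.
\end{theorem}

Equality of output vectors usually extends beyond the training set. An analytic family with $r$ parameters is identified, as a function, by its values at almost any $2r+1$ points \cite{sontag}. Thus, for almost all inputs with $n\ge2d+5$, the neurons of one cluster are the same function on $\R^d$. The two-layer network then equals a network of width at most $K_n$.

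\subsection{The Effect of $R_1(\theta)$ on ReLU Networks}

For ReLU, the geometric content of \cite[Theorem 1]{zx} extends to every dimension. Write $s_j=Xv_j$.

\begin{theorem}[\textbf{condensation for ReLU in every dimension}]\label{thm:relu}
Let $\sigma=\mathrm{ReLU}$, with arbitrary data. Let $\theta$ be a minimal interpolator or a local minimizer of $R_S+R_1$, and let $o_j,o_k\ne0$.

(i) If $a_ja_k>0$ and $s_{j,i}s_{k,i}\ge0$ for all $i$, then $o_j=o_k$. Consequently,
\[
N(\theta)\le1+4\sum_{l=0}^d\binom{n-1}{l}.
\]

(ii) If $a_ja_k<0$, then $s_{j,i}s_{k,i}\le0$ for at least two indices $i$. If $\ell$ is a trainable affine function, then also $s_{j,i}s_{k,i}\ge0$ for at least two indices.
\end{theorem}

For $d=1$ and affine $\ell$, part (ii) yields the minimal number of convexity changes, which is the first assertion in \cite{zx}. Their second assertion is that neurons with the same direction and with intercepts in one interval $[x_i,x_{i+1}]$ share their intercept. It follows without the linear term, apart from two boundary cases that the original statement must also exclude. One is a pair of neurons active at a single input, whose intercepts are not determined by their output vectors. The other is a pair with opposite output weights and intercepts at the two endpoints. Appendix~\ref{app:relu} gives an example.

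\subsection{Condensation during Training}

The loss $R_S+R_1$ is not coercive, so gradient flow need not approach a stationary point. For tanh, we can also control the neurons whose weights diverge.

\begin{theorem}[\textbf{condensation from every initialization}]\label{thm:flow}
Let the labels, the width and $p\in(0,1)$ be arbitrary.

(i) Let $\sigma=\tanh$ and let the inputs be nonresonant. From every initialization, the flow $\dot\theta=-\nabla(R_S+R_1)$ exists for all $t\ge0$. For every $\delta>0$ and all sufficiently large $t$, the vectors $o_1(t),\dots,o_m(t)$ are covered by $K_n$ balls of radius $\delta$.

(ii) Under Setting~\ref{set:all} or Setting~\ref{set:gen}, let $\theta_{k+1}=\theta_k-\varepsilon_k\nabla R_S^{\rm drop}(\theta_k,\eta_k)$, with independent masks and deterministic $\varepsilon_k>0$ such that $\sum\varepsilon_k=\infty$ and $\sum\varepsilon_k^2<\infty$. Almost surely on the event that the iterates are bounded, every accumulation point has $N(\theta)\le K_n$.
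\end{theorem}

Part (i) includes initializations in the linear regime, where \cite{zx} observed condensation experimentally.

\section{Limits of Condensation}

\subsection{The Number of Clusters}

\begin{theorem}[\textbf{a lower bound on the cluster number}]\label{thm:lower}
Let $\sigma$ be ReLU or $\tanh$, let $q=\lfloor n/(8d)\rfloor\ge1$, and let $m\ge q^d$. There are nonresonant inputs and labels with a minimal interpolator satisfying $N(\theta)=q^d$. With other labels, the same $\theta$ is a local minimizer of $R_S+R_1$.
\end{theorem}

For $n\ge8d$, the ReLU bound is therefore sharp up to a factor $C^d$ with $C$ absolute. Taking $n=16d$ shows that $K_n$ in Theorem~\ref{thm:main} must grow at least exponentially.

\subsection{The Role of Nonresonance}

\begin{theorem}[\textbf{failure of condensation on resonant inputs}]\label{thm:counter}
Let $\sigma=\tanh$. There is a data set with ten distinct inputs in $\R^2$ that has, at every width $m\ge2$, a minimal interpolator with $N(\theta)=m$ and pairwise nonparallel input weights.
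\end{theorem}

Theorem~\ref{thm:relu} rules out such an example for ReLU. The proof realizes the circular cone described before Theorem~\ref{thm:main}, using the addition formula of tanh.

\section{Conclusion and Discussion}

In this work, we prove that $R_1(\theta)$ forces exact condensation for the common smooth activations in any dimension. The mechanism has two parts. Dropout makes all neurons fit one common vector, and the transcendence of the activation leaves only finitely many critical fits.

Several questions remain. The bound $K_n$ is far larger than the cluster numbers seen in experiments, and we do not know whether it can be made polynomial in $n$ for fixed $d$. Theorem~\ref{thm:flow} gives no rate. Theorem~\ref{thm:counter} concerns interpolators, so it leaves open whether stationary points of $R_S+R_1$ condense for tanh on all inputs.

\begin{thebibliography}{99}\small
\bibitem{srivastava} N. Srivastava, G. Hinton, A. Krizhevsky, I. Sutskever, R. Salakhutdinov. Dropout: a simple way to prevent neural networks from overfitting. \emph{JMLR} 15, 2014.
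\bibitem{zx} Z. Zhang, Z.-Q. J. Xu. Implicit regularization of dropout. \emph{IEEE TPAMI} 46(6), 2024. arXiv:2207.05952, whose numbering we use.
\bibitem{wager} S. Wager, S. Wang, P. Liang. Dropout training as adaptive regularization. \emph{NeurIPS}, 2013.
\bibitem{mianjy} P. Mianjy, R. Arora, R. Vidal. On the implicit bias of dropout. \emph{ICML}, 2018.
\bibitem{arora} R. Arora, P. Bartlett, P. Mianjy, N. Srebro. Dropout: explicit forms and capacity control. \emph{ICML}, 2021.
\bibitem{sme} Z. Zhang, Y. Li, T. Luo, Z.-Q. J. Xu. Stochastic modified equations and dynamics of dropout algorithm. \emph{ICLR}, 2024.
\bibitem{chizat} L. Chizat, P. Marion, Y. Yesbay. Phase diagram of dropout for two-layer neural networks in the mean-field regime. arXiv:2510.07554, 2025.
\bibitem{blanc} G. Blanc, N. Gupta, G. Valiant, P. Valiant. Implicit regularization for deep neural networks driven by an Ornstein--Uhlenbeck like process. \emph{COLT}, 2020.
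\bibitem{maennel} H. Maennel, O. Bousquet, S. Gelly. Gradient descent quantizes ReLU network features. arXiv:1803.08367, 2018.
\bibitem{luo} T. Luo, Z.-Q. J. Xu, Z. Ma, Y. Zhang. Phase diagram for two-layer ReLU neural networks at infinite-width limit. \emph{JMLR} 22, 2021.
\bibitem{zhou} H. Zhou, Q. Zhou, T. Luo, Y. Zhang, Z.-Q. J. Xu. Towards understanding the condensation of neural networks at initial training. \emph{NeurIPS}, 2022.
\bibitem{overview} Z.-Q. J. Xu, Y. Zhang, Z. Zhou. An overview of condensation phenomenon in deep learning. arXiv:2504.09484, 2025.
\bibitem{dedios} J. de Dios, J. Bruna. On sparsity in overparametrised shallow ReLU networks. arXiv:2006.10225, 2020.
\bibitem{delgrande} L. Del Grande, C. Brune, M. Carioni. A dual certificate approach to sparsity in infinite-width shallow neural networks. arXiv:2603.17785, 2026.
\bibitem{shevchenko} A. Shevchenko, V. Kungurtsev, M. Mondelli. Mean-field analysis of piecewise linear solutions for wide ReLU networks. \emph{JMLR} 23, 2022.
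\bibitem{liang} S. Liang, T. Jacobs, G. Mont\'ufar. Implicit bias of SGD in multivariate ReLU networks: effective width collapse. arXiv:2607.03613, 2026.
\bibitem{cxu} C. Xu, P. Lin, Z. Zhou, Z.-Q. J. Xu. Weight decay and neuron condensation: a three-stage analysis of two-layer ReLU networks. arXiv:2610.04533, 2026.
\bibitem{ax} J. Ax. On Schanuel's conjectures. \emph{Ann. of Math.} 93:252--268, 1971.
\bibitem{rosenlicht} M. Rosenlicht. On Liouville's theory of elementary functions. \emph{Pacific J. Math.} 65:485--492, 1976.
\bibitem{bcfn} D. Bl\'azquez-Sanz, G. Casale, J. Freitag, J. Nagloo. A differential approach to the Ax--Schanuel, I. arXiv:2102.03384, 2021.
\bibitem{zilber} B. Zilber. Raising to powers in algebraically closed fields. \emph{J. Math. Log.} 3, 2003.
\bibitem{khovanskii} A. G. Khovanskii. \emph{Fewnomials}. AMS, 1991.
\bibitem{gv} A. Gabrielov, N. Vorobjov. Complexity of computations with Pfaffian and Noetherian functions. In \emph{Normal Forms, Bifurcations and Finiteness Problems in Differential Equations}, Kluwer, 2004.
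\bibitem{km} M. Karpinski, A. Macintyre. Polynomial bounds for VC dimension of sigmoidal and general Pfaffian neural networks. \emph{J. Comput. System Sci.} 54, 1997.
\bibitem{auer} P. Auer, M. Herbster, M. Warmuth. Exponentially many local minima for single neurons. \emph{NeurIPS}, 1995.
\bibitem{sontag} E. D. Sontag. For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. \emph{J. Nonlinear Sci.} 12, 2002.
\bibitem{loj} S. \L ojasiewicz. \emph{Ensembles semi-analytiques}. IH\'ES, 1965.
\bibitem{cover} T. M. Cover. Geometrical and statistical properties of systems of linear inequalities with applications in pattern recognition. \emph{IEEE Trans. Electron. Comput.} 14, 1965.
\end{thebibliography}

\appendix
\section{Proofs for Main Paper}

\subsection{Proof for Lemma~\ref{lem:target}}

\begin{proof}
With $u=(y-f)/\lambda$, differentiation gives
\begin{equation}\label{eq:grad}
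\nabla_{(a_j,v_j)}(R_S+R_1)=\frac\lambda n\nabla h_u(a_j,v_j).
\end{equation}
This treats stationary points. At a minimal interpolator of full rank, there is a Lagrange multiplier $u$ such that $\theta$ is critical for $\frac12\sum_j\norm{o_j}^2-\ip uf$. The gradient of this function in $(a_j,v_j)$ is $\nabla h_u(a_j,v_j)$. In both cases, differentiating in the constant term of $\ell$ gives $u\perp\one$. For (ii), take $u\ne0$ orthogonal to the range of $\partial f/\partial\theta$. Then $a_j\nabla g_u(v_j)=0$.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:main}}

The plan is to show that the output vector is constant along every analytic arc of critical points of $h_u$, and then to count the connected components of the critical set. An arc gives a linear relation between certain algebraic differential forms. We first determine all relations of this kind.

\paragraph{Differential forms.}
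Let $\F$ be the field of germs of meromorphic functions of $t$ at $0\in\C$. Let $\Omega$ be the $\F$-vector space of K\"ahler differentials of $\F/\C$, with universal derivation $\dd:\F\to\Omega$, extended as usual to exterior forms. The map $\dd$ obeys the chain rule for rational functions, but in general not for transcendental ones. We use three facts from \cite{ax,rosenlicht}.
\begin{itemize}
\item[(F1)] There is an additive map $D:\Omega\to\Omega$ with $D(g\,\dd z)=\dot g\,\dd z+g\,\dd\dot z$.
\item[(F2)] Elements of $\F$ are algebraically independent over $\C$ if and only if their differentials are linearly independent over $\F$.
\item[(F3)] If $\gamma_1,\dots,\gamma_q\in\C$ are linearly independent over $\mathbb Q$ and $\sum_l\gamma_l\,\dd z_l/z_l=\dd g$, with $z_l\in\F\setminus\{0\}$ and $g\in\F$, then $g$ and all $z_l$ are constant.
\end{itemize}
Call a form \emph{flat} if $D$ annihilates it. For a holomorphic germ $s$, put
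\[
\omega(s)=\dd(e^s)/e^s-\dd s .
\]
This form is closed and additive in $s$. It is flat, because $D(\dd z/z)=\dd(\dot z/z)$. By (F3), it vanishes only when $s$ is constant.

\begin{lemma}[\textbf{relations between flat forms, after Ax}]\label{lem:ax}
(i) If $\omega_1,\dots,\omega_q$ are flat, then $\{g\in\F^q:\sum g_i\omega_i=0\}$ has a basis in $\C^q$.

(ii) If $\sum g_i\omega(s_i)=0$, then $g$ is an $\F$-linear combination of vectors $k\in\mathbb Z^q$ for which $\sum k_is_i$ is constant.
\end{lemma}

\begin{proof}
(i) By (F1), the space is closed under $g\mapsto\dot g$. Take its basis in reduced row echelon form. The derivative of a basis vector lies in the space and vanishes at all pivots, so it is zero.

(ii) By (i), we may assume $g\in\C^q$. Write $g=\sum_l\gamma_lk^l$, with $k^l\in\mathbb Z^q$ and with the $\gamma_l$ independent over $\mathbb Q$. Apply (F3) to $z_l=\exp(\sum_ik^l_is_i)$.
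\end{proof}

Let $E=\Phi-\frac12$, which is odd, and put $\zeta(s)=\dd(E(s))-E'(s)\,\dd s$.

\begin{lemma}[\textbf{independence of Gaussian forms}]\label{lem:gauss}
Let $s_1,\dots,s_q$ be nonconstant holomorphic germs with $s_i\neq\pm s_k$ for $i\ne k$. Then $\zeta(s_1),\dots,\zeta(s_q)$ are linearly independent over $\F$.
\end{lemma}

\begin{proof}
Put $z_i=E'(s_i)$ and
\[
\omega_i=\omega(-s_i^2/2)=\dd z_i/z_i+s_i\,\dd s_i,\qquad \tau_i=\zeta(s_i)-E(s_i)\omega_i .
\]
Since $D\zeta(s_i)=z_i\dot s_i\omega_i$, the form $\tau_i$ is flat. Also,
\[
\dd\tau_i=-\dd z_i\wedge\dd s_i-\dd(E(s_i))\wedge\omega_i=\omega_i\wedge\tau_i .
\]
Let $\mathcal C$ be the space of $c\in\C^q$ with $\sum c_i\tau_i\in\operatorname{span}_\C(\omega_1,\dots,\omega_q)$. Suppose that the $\zeta(s_i)$ are dependent. Lemma~\ref{lem:ax}(i), applied to all $\tau_i$ and $\omega_i$ together, gives $\mathcal C\ne0$. For $c\in\mathcal C$, exterior differentiation gives
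\begin{equation}\label{eq:wedge}
\textstyle\sum_ic_i\,\omega_i\wedge\tau_i=0 .
\end{equation}

Choose a $\C$-linear functional $\mu$ on the $\C$-span of all $\omega_i,\tau_i$ that takes different values on unequal $\omega_i$. By Lemma~\ref{lem:ax}(i), it extends $\F$-linearly to $\Omega$. Contracting \eqref{eq:wedge} with $\mu$ gives $\sum c_i\mu(\omega_i)\tau_i=\sum c_i\mu(\tau_i)\omega_i$. Thus $\mathcal C$ is invariant under $\operatorname{diag}(\mu(\omega_i))$ and contains an eigenvector $c\ne0$. On the support of $c$, all $\omega_i$ equal one form $\omega_*\neq0$. From now on, $i$ ranges over this support.

The differences $s_i^2-s_k^2$ are constant. So there are a nonconstant germ $x$, distinct constants $\kappa_i$ and nonzero constants $\gamma_i$ with
\[
s_i^2=2x+\kappa_i,\qquad z_i=\gamma_iz,\qquad z=e^{-x},\qquad \omega_*=\dd z/z+\dd x .
\]
By \eqref{eq:wedge}, $\sum c_i\tau_i=c_0\omega_*$ for some $c_0\in\F$, and flatness makes $c_0$ constant. For $T=c_0+\sum c_iE(s_i)$, this reads $\dd T=T\omega_*+\sum c_iz_i\,\dd s_i$. Hence $A=T/z$ satisfies
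\begin{equation}\label{eq:ode}
\dd A=A\,\dd x+\sum_ic_i\gamma_i\,\dd s_i=\Big(A+\sum_i\frac{c_i\gamma_i}{s_i}\Big)\dd x .
\end{equation}
By (F2), $A$ is algebraic over $\C(x)$.

Regard \eqref{eq:ode} as an identity on the compact Riemann surface of the field generated by $x$, $A$ and the $s_i$. The function $A$ has no pole over a finite value of $x$, since there $\dd A$ would have a pole of higher order than the middle expression. It has no pole over $x=\infty$, since there $1/s_i$ vanishes and $\dd A/\dd x$ would have lower pole order than $A$. So $A$ is constant, and then so is $\sum c_i\gamma_i/s_i$. But this sum has a pole over each $x=-\kappa_i/2$, a contradiction.
\end{proof}

\paragraph{Critical points of a single neuron.}

\begin{proposition}[\textbf{rigidity of critical outputs}]\label{prop:rigid}
Assume Setting~\ref{set:all} or Setting~\ref{set:gen}. Let $u\in\R^n$, with $u\perp\one$ in the sigmoid case. Along every real analytic arc $(a(t),v(t))$ of critical points of $h_u$, the vector $a\sigma(Xv)$ is constant.
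\end{proposition}

\begin{proof}
We work near $t=0$ and write
\[
v=(w,b),\quad s=Xv,\quad\varphi=\sigma(s),\quad o=a\varphi,\quad r=o-u,\quad\rho=r\odot\sigma'(s).
\]
The value of $h_u$ is constant on the arc, and $\ip r\varphi=0$. Hence $\kappa=\norm o^2=\norm u^2-2h_u$ is constant. We may assume $\kappa>0$. Then $a\ne0$, and criticality in $v$ gives $X^\top\rho=0$. Applying $\dd$ to the constant $h_u$ gives $\sum r_i\,\dd\varphi_i=0$. Moreover, $\sum\rho_i\,\dd s_i=(X^\top\rho)\cdot\dd v=0$. Subtracting, we obtain
\begin{equation}\label{eq:key}
\sum_{i=1}^nr_i\,\chi(s_i)=0,\qquad\text{where }\chi(s_i)=\dd(\sigma(s_i))-\sigma'(s_i)\,\dd s_i .
\end{equation}

\emph{Setting~\ref{set:all}.} Fix small real $t,t'$, and put $\Delta s=s(t')-s(t)$ and $\Delta\varphi=\varphi(t')-\varphi(t)$. Since $\Delta s\in V$, we have $\ip{\rho(t)}{\Delta s}=0$. We claim that
\begin{equation}\label{eq:two}
\ip{r(t)}{\Delta\varphi}=0 .
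\end{equation}
The claim gives $\ip{r(t)}{o(t')}=0$ for all small $t,t'$, and therefore
\[
\norm{o(t)-o(t')}^2=\ip{r(t)-r(t')}{o(t)-o(t')}=0 .
\]

Case (1): softplus. From $e^{\varphi_i}=1+e^{s_i}$, we get $\chi(s_i)=\sigma'(s_i)\omega(s_i)-\omega(\varphi_i)$. Apply Lemma~\ref{lem:ax}(ii) to \eqref{eq:key}, with the $2n$ germs $s_i,\varphi_i$. It gives $\ip{\rho(t)}{\Delta s}-\ip{r(t)}{\Delta\varphi}=0$, which proves \eqref{eq:two}.

Case (2): arctan. With $\mathrm i=\sqrt{-1}$, we have $e^{2\mathrm i\varphi_k}=(1+\mathrm is_k)/(1-\mathrm is_k)$. Thus $\omega(2\mathrm i\varphi_k)=-2\mathrm i\,\chi(s_k)$, and Lemma~\ref{lem:ax}(ii) gives \eqref{eq:two}.

Case (3): erf. After rescaling $a$ and $v$, we may take $\sigma=E$, so that $\chi=\zeta$. Constant $s_i$ contribute to neither \eqref{eq:key} nor \eqref{eq:two}. Group the other indices into classes $I$ according to equality of $s_i$ up to sign, and write $s_i=\epsilon_is_I$ with $\epsilon_i=\pm1$. Since $\zeta$ is odd, Lemma~\ref{lem:gauss} gives $\sum_{i\in I}\epsilon_ir_i=0$ for every class. Since $E$ is odd, \eqref{eq:two} follows.

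Case (4): GELU. Here $\sigma(s_i)=s_i/2+s_iE(s_i)$, and $\chi(s_i)=s_i\zeta(s_i)$ is even in $s_i$. With the same classes, Lemma~\ref{lem:gauss} gives $\sum_{i\in I}r_i=0$. The function $\xi\mapsto\xi E(\xi)$ is even and its derivative is odd. Its contributions to $\ip{r(t)}{\Delta\varphi}$ and to $\ip{\rho(t)}{\Delta s}$ therefore cancel within each class, and
\[
\ip{r(t)}{\Delta\varphi}=\tfrac12\ip{r(t)}{\Delta s}=\ip{\rho(t)}{\Delta s}=0 .
\]

\emph{Setting~\ref{set:gen}.} The vector $o$ is the projection of $u$ onto the line $\R\varphi$. It is therefore constant if $v$ is constant or if $w\equiv0$. Two cases remain.

Case (5): $w$ is a nonzero constant and $b$ varies. The vector $c=(w\cdot x_i)_i$ is not a multiple of $\one$. The identity
\begin{equation}\label{eq:bias}
\ip u{\sigma(c+b\one)}^2=\kappa\norm{\sigma(c+b\one)}^2
\end{equation}
holds on an interval, hence for all real $b$. For tanh and sigmoid, letting $b\to\infty$ gives $\ip u\one^2=\kappa n>0$. For sigmoid, this contradicts $u\perp\one$. For tanh, the inner product in \eqref{eq:bias} has opposite nonzero limits as $b\to\pm\infty$. So it vanishes somewhere, whereas the right side never does.

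For SiLU, $\sigma(c+b\one)-(c+b\one)$ decays exponentially as $b\to\infty$. Hence the polynomials $\ip u{c+b\one}^2$ and $\kappa\norm{c+b\one}^2$ coincide. The second has degree two and no real root, so it is not the square of a real affine function. Thus Case (5) cannot occur.

Case (6): $w$ varies. Let $\Lambda$ be the lattice of $k\in\mathbb Z^n$ for which $\ip ks$ is constant, and let $\Lambda_0=\Lambda\cap\one^\perp$. By nonresonance, $d$ independent vectors in $\Lambda_0$ would force $w$ to be constant. Hence $\operatorname{rank}\Lambda_0\le d-1$ and $\operatorname{rank}\Lambda\le d$. Extend a basis of $\Lambda_0$ to $d$ independent integer vectors in $\one^\perp$. Nonresonance then shows that $X^\top$ is injective on $\operatorname{span}\Lambda_0=(\operatorname{span}\Lambda)\cap\one^\perp$. As $\ker X^\top\subset\one^\perp$, we obtain
\begin{equation}\label{eq:trans}
\operatorname{span}\Lambda\cap\ker X^\top=\{0\}.
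\end{equation}
For tanh and sigmoid, $\varphi_i$ is rational in $e^{s_i}$, so $\chi(s_i)=\sigma'(s_i)\omega(s_i)$. By \eqref{eq:key} and Lemma~\ref{lem:ax}(ii), $\rho(t)\in\operatorname{span}\Lambda$. Then \eqref{eq:trans} gives $\rho=0$. Since $\sigma'>0$, we conclude that $o\equiv u$.

For SiLU, $\chi(s_i)=s_i\psi'(s_i)\omega(s_i)$. Hence $g=r\odot s\odot\psi'(s)$ lies in the $\F$-span of $\Lambda$, and the field $\C(a,v,g)$ has transcendence degree at most $2d+2$. Each $z=e^{s_i}$ is algebraic over this field. Indeed, either $s_i\equiv0$, or
\[
\Big(\frac{as_iz}{1+z}-u_i\Big)\frac{s_iz}{(1+z)^2}=g_i
\]
is a nontrivial equation in $z$, because its left side has a triple pole at $-1$. By (F2), the forms $\omega(s_i)$ span a space of dimension at most $2d+2$. By Lemma~\ref{lem:ax}(ii), the dimension is at least $n-d$. This contradicts $n\ge3d+3$.
\end{proof}

\paragraph{Counting.}
We use two classical results. The curve selection lemma \cite{loj} says that any point in the closure of a semianalytic set is the value at $0$ of a real analytic arc that lies in the set for small $t>0$. Khovanskii's bound \cite[Corollary 3.3]{gv} concerns Pfaffian functions on $\R^M$ of degree at most $\beta$ in a common chain of length $q$ and degree $\alpha$. Their common zero set has at most
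\[
2^{q(q-1)/2+1}\beta(\alpha+2\beta-1)^{M-1}\big((2M-1)(\alpha+\beta)-2M+2\big)^q
\]
connected components.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Regard $h_u$ as a function of $(a,s)\in\R\times V$, so that $M\le n+1$. For each sample we use one of the following chains in $s_i$: $(E',E)$ for GELU and erf, $(\psi,\sigma)$ for softplus, $(\sigma',\sigma)$ for arctan, $(\psi)$ for sigmoid and SiLU, and $(\sigma)$ for tanh. Then $q\le2n$ and $\alpha\le3$, and the critical point equations have $\beta\le7$. The critical set of $h_u$, and likewise that of $g_u$, thus has at most
\[
B_n=14\cdot4^{n^2}8^n(18n+10)^{2n}
\]
components. Put $K_n=2B_n$.

The output vector is locally constant on the critical set of $h_u$. Otherwise, some critical point would lie in the closure of the set of critical points with a different output. Curve selection would give an arc with nonconstant output, critical also for small $t<0$ by analyticity, against Proposition~\ref{prop:rigid}. Consequently,
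\begin{equation}\label{eq:finite}
\text{the critical points of $h_u$ have at most $B_n$ distinct output vectors.}
\end{equation}
Lemma~\ref{lem:target}(i) now proves (i). By Sard's theorem, almost every $y$ is a regular value of $\theta\mapsto f$ for all $m$ simultaneously, which proves (ii). For a deep NN, the proof of Lemma~\ref{lem:target}(i) is unchanged, with $x_i$ replaced by the input to the last hidden layer. Setting~\ref{set:all} puts no condition on these vectors.

For (iii), it remains to treat a minimal interpolator of rank less than $n$. Take $u\ne0$ from Lemma~\ref{lem:target}(ii). We show that every critical point of $g_u$ with $w\ne0$ is isolated. Otherwise, a nonconstant analytic arc of critical points passes through it. On the arc, $g_u$ is constant, and $\rho=u\odot\sigma'(s)\neq0$ satisfies $X^\top\rho=0$. As in \eqref{eq:key}, we get $\sum\rho_i\omega(s_i)=0$. If $w$ varies, Lemma~\ref{lem:ax}(ii) and \eqref{eq:trans} give $\rho=0$, a contradiction. So only $b$ varies, and
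\[
\sum_iu_i\,\sigma'(w\cdot x_i+b)\,(x_i,1)=0\qquad\text{for all }b\in\R .
\]
Distinct translates of $\sigma'$ are linearly independent, as the Fourier transform shows. Hence $\sum u_i(x_i,1)=0$ over each level set of $i\mapsto w\cdot x_i$. By nonresonance, such a set has at most $d$ elements, and its rows are independent. Thus $u=0$, again a contradiction.

The neurons with $a_j\ne0$ and $w_j\ne0$ therefore have at most $B_n$ input weights. Those with $w_j=0$ have outputs in $\R\one$. Finally, two nonzero parallel output vectors must be equal. If they were not, changing the two output weights would move them toward their mean, preserving $f$ and lowering $R_1$. Hence $N(\theta)\le B_n+2\le K_n$.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:relu}}\label{app:relu}

\begin{proof}
By homogeneity, we may assume $|a_j|=|a_k|=1$. In each case, we construct a small perturbation that preserves $f$ and lowers $R_1$.

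(i) Replace $v_j,v_k$ by $v_j+\varepsilon(v_k-v_j)$ and $v_k+\varepsilon(v_j-v_k)$. ReLU is linear on a closed orthant containing $s_j$ and $s_k$. So $o_j+o_k$ is unchanged, while $\norm{o_j}^2+\norm{o_k}^2$ decreases by $2\varepsilon(1-\varepsilon)\norm{o_j-o_k}^2$. Hence $o_j=o_k$. The $n$ hyperplanes $(x_i,1)^\perp$ cut $\R^{d+1}$ into at most $2\sum_{l\le d}\binom{n-1}l$ regions \cite{cover}. The closure of each region carries at most one nonzero output vector of each sign, which gives the bound.

(ii) Let $a_j=1$ and $a_k=-1$. Suppose that $s_{j,i}s_{k,i}>0$ with at most one exception $i_0$. Choose $\alpha,\beta\ge0$, not both zero, such that $z=\alpha s_j+\beta s_k$ vanishes at $i_0$ if the exception occurs. At all other indices, $z$, $s_j$ and $s_k$ have the same strict sign. Subtracting $\varepsilon z\in V$ from both $s_j$ and $s_k$ lowers both $\sigma(s_j)$ and $\sigma(s_k)$ by $\varepsilon\sigma(z)$, and so preserves $f$. We have $\sigma(z)\ne0$: otherwise both neurons would be active exactly at $i_0$, which would not be an exception. Thus $R_1$ decreases.

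Next, suppose that $s_{j,i}s_{k,i}<0$ with at most one exception. Choose $z=\alpha s_j-\beta s_k$ in the same way; it is nonzero because $n\ge2$. Replace $s_j,s_k$ by $s_j-\varepsilon z$ and $s_k+\varepsilon z$. The activations decrease by $\varepsilon\sigma(z)$ and $\varepsilon\sigma(-z)$, so $R_1$ decreases. The change of $f$ is $-\varepsilon z\in V$, which an affine $\ell$ absorbs.
\end{proof}

\paragraph{Convexity changes.}
Let $d=1$, $n\ge3$ and $x_1<\dots<x_n$, with $\ell$ affine. By (ii), all slope jumps of $f_\theta$ in $(x_{i-1},x_{i+1})$ have one sign. The second divided difference of the data at $x_i$ is a positive combination of these jumps, so it has the same sign. Any alternating sequence of jumps in $(x_1,x_n)$ therefore gives an equally long alternating sequence of second divided differences. Since secant slopes are averages of the derivative, every piecewise linear interpolant has at least as many convexity changes.

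\paragraph{The endpoint exception.}
Take $x_i=i$, $y=(0,0,0,1,1,1)$ and $f_\theta(x)=\sigma(x-3)-\sigma(x-4)$. Every nearby interpolator of width two has $\ell=0$ and the form $A\sigma(x-t_1)-A\sigma(x-t_2)$, with $3\le t_1<t_2\le4$ and $A=1/(t_2-t_1)\ge1$. At an input $x\ge4$, its neurons have magnitudes $1+A(x-t_2)\ge x-3$ and $A(x-t_2)\ge x-4$. Hence $\theta$ is a minimal interpolator with two different intercepts in $[x_3,x_4]$.

\subsection{Proof for Theorem~\ref{thm:flow}}

We first extend \eqref{eq:finite} to diverging weights. Let $P$ be the orthogonal projection onto $V$.

\begin{lemma}[\textbf{limits of almost critical neurons}]\label{lem:limit}
Let $\sigma=\tanh$, with nonresonant inputs. For every $u$ there is a set $C(u)$ of at most $K_n$ vectors with the following property. If $u^k\to u$, $a^k\sigma(Xv^k)\to o$ and $\nabla h_{u^k}(a^k,v^k)\to0$, then $o\in C(u)$. If moreover $|a^k|\to\infty$, then $o=Pu$.
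\end{lemma}

\begin{proof}
Pass to a subsequence with $a^k\to a\in[-\infty,\infty]$ and $\sigma(Xv^k)\to\varphi\in[-1,1]^n$. If $a=0$, then $o=0$. If $|a|=\infty$, then $Xv^k\to0$. Since $\tanh s\sim s$ at $0$, we get $o=\lim a^kXv^k\in V$. Dividing the gradient in $v$ by $a^k$ gives $X^\top(o-u)=0$, so $o=Pu$.

Otherwise $o=a\varphi$, and
\[
\ip{o-u}\varphi=0,\qquad\sum_i(1-\varphi_i^2)(o_i-u_i)(x_i,1)=0 .
\]
If all $|\varphi_i|<1$, then $v^k$ converges and \eqref{eq:finite} leaves at most $B_n$ values of $o$. If not, $v^k$ is unbounded. Any $d+1$ rows of $X$ are independent, so $I=\{i:|\varphi_i|<1\}$ has at most $d$ elements, and the second equation gives $o_i=u_i$ on $I$. The first equation then says that $a$ is the mean of $u_i\varphi_i$ over $i\notin I$. Thus $o$ is determined by $I$ and the signs of $\varphi$ outside $I$. In total there are at most $2+B_n+3^n\le K_n$ possibilities.
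\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:flow}]
Write $L=R_S+R_1$.

(i) For $t'>t$, the energy identity gives
\[
\norm{\theta(t')-\theta(t)}^2\le(t'-t)\big(L(\theta(t))-L(\theta(t'))\big).
\]
So the flow is global, $L$ converges along it, and $\int_0^\infty\norm{\nabla L}^2<\infty$. The vectors $o_j$ and $f$ are bounded, and hence so is $(\ell(x_i))_i$. By compactness, it suffices to show that any limit $(o_j^*)_j=\lim_k(o_j(t_k))_j$ with $t_k\to\infty$ has at most $K_n$ distinct entries.

Choose $t_k'\in[t_k,t_k+1]$ with $\nabla L(\theta(t_k'))\to0$. We have $\theta(t_k')-\theta(t_k)\to0$. Pass to a subsequence along which $o_j(t_k')\to o_j'$, $(y-f(t_k'))/\lambda\to u$, and each $a_j(t_k)$ either converges or tends to infinity in modulus. Let $J$ be the set of indices of the second kind. By \eqref{eq:grad} and Lemma~\ref{lem:limit}, all $o_j'$ lie in $C(u)$, and $o_j'=Pu$ for $j\in J$.

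Put $\Delta_j=o_j^*-o_j'$. For $j\notin J$, we have $\Delta_j=0$, because tanh is bounded and Lipschitz. For $j\in J$, the relation $\tanh s\sim s$ gives $o_j^*\in V$ as in Lemma~\ref{lem:limit}, so $\ip{o_j'-u}{\Delta_j}=0$. Both $L$ and $(\ell(x_i))_i$ have the same limits along $t_k$ and $t_k'$. Expanding $L$ as a quadratic function of the output vectors gives
\[
0=2\lambda\sum_j\ip{o_j'-u}{\Delta_j}+\Big\lVert\sum_j\Delta_j\Big\rVert^2+\lambda\sum_j\norm{\Delta_j}^2 .
\]
The first sum vanishes. Hence $o_j^*=o_j'\in C(u)$ for all $j$.

(ii) This is the standard stochastic approximation argument. The errors $\xi_k=\nabla R_S^{\rm drop}(\theta_k,\eta_k)-\nabla L(\theta_k)$ are martingale differences, bounded while $\theta_k$ stays in a fixed ball. By stopping at the exit from each ball of integer radius, we see that $\sum\varepsilon_k\xi_k$ and $\sum\varepsilon_k\ip{\nabla L(\theta_k)}{\xi_k}$ converge almost surely on the event of boundedness. Taylor's formula and $L\ge0$ then give $\sum\varepsilon_k\norm{\nabla L(\theta_k)}^2<\infty$.

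For large $k$, take a window of iterations starting at $k$ whose step sizes have sum in $[1,2]$. Both the largest displacement and the smallest gradient norm in the window tend to zero as $k\to\infty$. Uniform continuity gives $\nabla L(\theta_k)\to0$, and Theorem~\ref{thm:main}(i) applies.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:lower}}\label{app:lower}

\begin{proof}
We construct $u\perp V$ for which $h_u$ has $q^d$ local minimizers, and then choose the labels.

\textbf{One axis.} To each $l\in\{1,\dots,q\}$ we attach functions of $\xi>0$, where $\xi\notin\{1,\frac12,\dots,\frac1q\}$. For ReLU, they are $1_{\xi>1/l}$ and $\xi1_{\xi>1/l}$. For tanh, they are the six functions
\[
\xi^i\sigma^{(k)}(l\xi-1),\qquad0\le i\le k\le2 .
\]
Together with $1$ and $\xi$, all these functions are linearly independent. This is immediate for ReLU. For tanh, the functions attached to $l$ have infinitely many poles on the line $\operatorname{Re}\xi=1/l$, where the others are regular. In a linear relation, the polynomial multiplying the highest derivative must vanish at all these poles, so it is zero.

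Since $6q+2\le8q$, there is a set $\Xi$ of any prescribed size at least $8q$ on which the functions remain independent. Put $\varphi_l=(\sigma(l\xi-1))_{\xi\in\Xi}$. We can choose $u\in\R^\Xi$ orthogonal to $1$ and $\xi$ such that, for every $l$, the vector $u-\varphi_l$ is orthogonal to the functions attached to $l$. At $(a,w,b)=(1,l,-1)$, the functions $h_u$ and $h_{\varphi_l}$ then have the same gradient and Hessian. The gradient is zero, and the Hessian is the Gram matrix of independent vectors. For ReLU we freeze $a=1$ here, which by homogeneity does not affect local minimality.

\textbf{The product.} Place such a set on each coordinate axis of $\R^d$, with $n$ points in total, and concatenate the vectors $u$. Then $u\perp V$, and $h_u$ is a sum of $d$ functions of $(a,w_k,b)$. Every point $(1,w,-1)$ with $w\in\{1,\dots,q\}^d$ is critical with positive definite Hessian, and these points have distinct output vectors. Perturb the inputs to nonresonant ones and project $u$ onto the new $V^\perp$. Since $X$ has rank $d+1$, this changes $u$ only slightly. The $q^d$ local minimizers persist by the implicit function theorem.

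\textbf{The labels.} Use each of them at least once among the $m$ neurons, take $\ell=0$, and let $f^*$ be the resulting output. For any parameters, $u\perp V$ gives
\[
\tfrac12\sum_j\norm{o_j}^2=\sum_jh_u(a_j,v_j)+\ip uf+\text{const}.
\]
So $y=f^*$ makes the network a minimal interpolator. For $y=f^*+\lambda u$, we have
\[
n(R_S+R_1)=\tfrac12\norm{f-f^*}^2+\lambda\sum_jh_u(a_j,v_j)+\text{const},
\]
and the network is a local minimizer.
\end{proof}

\subsection{Proof for Theorem~\ref{thm:counter}}

\begin{proof}
Eight of the inputs will fix two of the three input parameters of every neuron. The last two will make the remaining output vectors lie on a circular cone.

\textbf{The inputs.} By Appendix~\ref{app:lower} with $q=1$, there is $\xi\in\R^8$ with distinct entries at which the eight functions $1$, $\xi$ and $\xi^i\sigma^{(k)}(\xi-1)$, $0\le i\le k\le2$, give a basis of $\R^8$. Hence there is $U\perp\one,\xi$ such that
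\[
G(w_1,b)=\ip U{\sigma(w_1\xi+b\one)}
\]
has value zero, gradient zero and identity Hessian at $(1,-1)$. Thus $G>0$ on a punctured neighborhood of $(1,-1)$. Put $c=\sigma(\xi-\one)$ and $\gamma=(\norm c^2+2)^{1/2}$, and define $\beta>0$ by $\coth2\beta=\gamma$. The inputs are
\[
(\xi_1,0),\ \dots,\ (\xi_8,0),\ (\beta,1),\ (-\beta,1).
\]

\textbf{The cone.} The input weight $v(t)=(1,t+1,-1)$ gives the vector
\[
\varphi(t)=\sigma(Xv(t))=(c,\varphi_+,\varphi_-),\qquad\varphi_\pm=\tanh(t\pm\beta).
\]
Let $\delta(t)=\varphi_+-\varphi_-=2\sinh2\beta/(\cosh2t+\cosh2\beta)$. The addition formula gives $\varphi_+\varphi_-=1-\gamma\delta$, so
\[
\norm{\varphi(t)}^2=\norm c^2+\delta^2+2(1-\gamma\delta)=(\gamma-\delta)^2 .
\]
As $\varphi(t)\ne0$ and $\delta\to0$ at infinity, we have $\norm{\varphi(t)}=\gamma-\delta(t)$. Choose $e_0\in\R^8$ with $\ip{e_0}c=\gamma$, $\ip{e_0}\one=0$ and $\ip{e_0}\xi=2\beta$. Then $e=(e_0,-1,1)$ satisfies
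\begin{equation}\label{eq:cone}
e\perp V,\qquad\ip e{\varphi(t)}=\norm{\varphi(t)}\quad\text{for all }t .
\end{equation}

\textbf{The networks.} Put $\alpha(t)=1/\norm{\varphi(t)}$. This function is even, and $\alpha(0)>\alpha(\infty)=1/\gamma$. For $\nu>0$, set
\[
t_j=\nu\Big(j-\frac{m+1}2\Big),\qquad v_j=v(t_j),\qquad a_j=\frac{\alpha(t_j)}m,\qquad\ell=0 .
\]
The sum $\sum a_j$ tends to $\alpha(0)$ as $\nu\to0$. As $\nu\to\infty$, its limit is at most $(\alpha(0)+2\alpha(\infty))/3$. For every $m\ge2$, we can therefore choose $\nu$ so that $\sum a_j=A:=(\alpha(0)+\alpha(\infty))/2$. The function $\varphi_++\varphi_-$ is odd, and $\sum a_j\delta(t_j)=\gamma A-1$. Hence the network fits the labels
\[
y=\Big(Ac,\ \frac{\gamma A-1}2,\ -\frac{\gamma A-1}2\Big),
\]
which do not depend on $m$. Its input weights are pairwise nonparallel. Its output vectors are distinct, because $c\ne0$ and $\varphi_+$ is injective. Each of them has norm $1/m$.

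\textbf{Minimality.} Let $\theta'$ be a nearby interpolator, so that all $a_j'>0$. Pair the first eight interpolation equations with $U$. The term $\ell$ drops out, and we get $\sum_ja_j'G(w_{j,1}',b_j')=A\ip Uc=0$. This forces $(w_{j,1}',b_j')=(1,-1)$ for all $j$, so $o_j'=a_j'\varphi(t_j')$ for some $t_j'$. By \eqref{eq:cone}, $\sum_j\norm{o_j'}=\ip ey=1$. The Cauchy--Schwarz inequality gives
\[
\sum_j\norm{o_j'}^2\ge\frac1m=\sum_j\norm{o_j}^2 ,
\]
so $\theta$ is a minimal interpolator.
\end{proof}

\end{document}
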